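# Memory limits for treatment effect estimation with discrete confounding: sharp rates and an exact constant near randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimators of the average treatment effect that read $n$ iid records once and keep $S$ bits. Treatment and outcome are binary, the confounder takes $d$ values, and all propensities lie in a known interval $[\epsilon,1-\epsilon]$. Put $\eta=1-2\epsilon$. For $\epsilon$ bounded away from zero and $100\log(en)\le S\le\infty$, the minimax mean-squared error has order
$$\frac1n+\min\Big\{\eta^2,\ \frac d{nS}+\frac{\eta^2d^2}{n^2L^2}\Big\},\qquad L=\log\big(e+\eta^2\min\{S,d\}\big),$$
uniformly up to the randomized endpoint $\eta=0$. Near that endpoint we also find the leading constant. Let $r$ solve $r=\frac d{nL}(\frac\pi4-\arctan r)$. If $\eta\to0$ and $\eta^2r^2$ dominates $1/n+d/(nS)$, the minimax risk is $(1+o(1))\eta^2r^2$. The case $S=\infty$ settles the near-randomization question left open by CausalSmith [2026]. For finite $S$, root-$n$ accuracy requires order $d$ bits as soon as $\eta\sqrt n\to\infty$, whereas order $\log n$ bits suffice when $\eta\sqrt n$ is bounded.

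## 1 Introduction

In a randomized experiment, a running sum estimates the average treatment effect (ATE). Under confounding, an estimator must compare records that share a covariate value, so it must remember them. This paper determines how accuracy depends jointly on the possible strength of confounding and on the available memory.

We use the finite-alphabet model of Zeng et al. [2024]. For fixed overlap $\epsilon<1/2$ and $d\lesssim n\log n$, CausalSmith [2026] shows that the minimax risk has order $1/n+d^2/(n\log n)^2$. Its hybrid estimator works from a table of $8d$ counts. That paper also analyzes a centered estimator, which needs one accumulator and has risk at most $1/n+\eta^2$, where $\eta=1-2\epsilon$. Choosing between the two gives the upper envelope
$$\frac1n+\min\Big\{\eta^2,\frac{d^2}{n^2\log^2n}\Big\}.\tag{1}$$
The paper asks for a matching lower envelope when $\epsilon$ varies with $n$, particularly near $1/2$.

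No such lower bound holds. Near randomization the two terms inside the minimum combine as a product, and the logarithm changes. For $\epsilon$ bounded away from zero and one-pass estimators with $S\ge100\log(en)$ bits, Theorem 1 gives the rate
$$\mathsf r=\frac1n+\min\Big\{\eta^2,\ \frac d{nS}+\frac{\eta^2d^2}{n^2L^2}\Big\},\qquad L=\log(e+S_*\eta^2),\quad S_*=\min\{S,d\}.\tag{2}$$
The memory term $d/(nS)$ carries no factor $\eta$. Consequently, with at most order $d/(n\eta^2)$ bits, no estimator improves on the centered one by more than a constant factor.

Theorem 2 identifies the limit of improvement exactly. When $\eta\to0$ and the terms $1/n$ and $d/(nS)$ are negligible, the minimax root-mean-squared error is asymptotic to $\eta r$, where
$$r=\frac d{nL}\Big(\frac\pi4-\arctan r\Big).$$
In this regime $r$ is the fraction of the worst-case confounding bias that no $S$-bit estimator can remove.

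Section 2 reviews earlier work. Section 3 defines the model and the estimator, Section 4 states the theorems, and Section 5 interprets them. All proofs are in the appendices.

## 2 Related work

Zeng et al. [2024] prove the fixed-overlap lower bound, and CausalSmith [2026] attains it. Both use the polynomial approximation methods of Jiao et al. [2015] and Wu and Yang [2016]. Their fixed-overlap minimax bounds have unspecified $\epsilon$-dependent constants, and neither paper restricts memory.

Memory limits have been studied for distribution testing [Diakonikolas et al., 2019] and for entropy estimation [Acharya et al., 2019, Aliakbarpour et al., 2022]. The closest result is that of Lyu and Huang [2026]. They show that estimating entropy on $k$ symbols to small accuracy $\varepsilon$, with $S\gtrsim\log(k/\varepsilon)$ bits, takes order
$$\frac{\log^2k+k/S}{\varepsilon^2}+\frac k{\varepsilon\log\min\{S,k\}}$$
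samples. At fixed overlap, (2) is the causal counterpart of their formula. Four devices used here also appear in their paper: a prior component common to both hypotheses, an information budget shared among categories, uninformative samples within blocks of length $d$, and sampling rates that vary with the time scale. The second half of our Lemma 5 is related to the communication bound of Hadar et al. [2019].

We add the dependence on a vanishing signal $\eta$ and the leading constant. The bounds of Lyu and Huang match up to constant factors, and we know of no earlier exact constant for a large-alphabet functional under a memory constraint. To obtain one, we match the exponential rates in the upper and lower bounds (Lemma 2) and preserve that rate in the memory argument (Lemmas 3 and 4).

Cai and Low [2011] derive an exact minimax constant from Bernstein's constant in a Gaussian model. Polyanskiy and Wu [2019] apply complex analysis to Poisson mixtures. Our extremal function is of the classical Bernstein–Akhiezer form [Akhiezer, 1956], and our estimator starts from exact matching [Abadie and Imbens, 2006].

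## 3 Setup and assumptions

Logarithms are natural. The constants $c,C>0$ may change between lines. They may depend on a lower bound $\epsilon_0$ for the overlap and on two fixed tuning parameters $D,\delta$, but never on $n,d,\epsilon,S$.

**Assumption 1** (Sampling and overlap). *The records $O_i=(X_i,A_i,Y_i)\in\{1,\dots,d\}\times\{0,1\}^2$, $i\le n$, are iid with law $P$. Whenever $p_k=P(X=k)>0$, we have $\epsilon\le P(A=1\mid X=k)\le1-\epsilon$.*

Write $U=2A-1$ and $V=2Y-1$. For $u\in\{\pm1\}$ put
$$\alpha_k=E[U\mid X=k],\qquad \beta_k=E[V\mid X=k],\qquad \nu_{ku}=E[V\mid X=k,U=u].$$
Overlap says that $|\alpha_k|\le\eta$. The target is
$$\tau(P)=\sum_kp_k\tau_k,\qquad\tau_k=\tfrac12(\nu_{k,+}-\nu_{k,-}).$$
It equals the ATE under consistency and conditional exchangeability. Direct calculation gives
$$E[UV\mid X=k]=\tau_k+\frac{\alpha_k}2\sum_u\nu_{ku},\qquad 2\beta_k=\sum_u(1+u\alpha_k)\nu_{ku}.\tag{3}$$
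Hence the centered estimator $n^{-1}\sum_iU_iV_i$ has risk at most $1/n+\eta^2$.

**Definition 1** (Memory-limited minimax risk). *An $S$-bit estimator has a random seed $\Xi$ independent of the data, and a state with at most $2^S$ values. From a fixed $M_0$ it updates $M_i=f_i(M_{i-1},O_i,\Xi)$, and it outputs a function of $(M_n,\Xi)$. All maps may depend on $n,d,\epsilon,S$. Set*
$$\mathsf R^S_{n,d,\epsilon}=\inf_{\widehat\tau}\sup_PE(\widehat\tau-\tau(P))^2,$$
*over $S$-bit estimators and laws satisfying Assumption 1. The value $S=\infty$ removes the memory restriction.*

By convexity, $\mathsf R^\infty_{n,d,\epsilon}$ is the usual minimax risk.

**Definition 2** (Limit curve). *For $D\ge0$, let $\Phi(D)$ be the unique $r\in[0,1)$ with $r=D(\pi-4\arctan r)$.*

The function $\Phi$ is continuous and increasing, and $\Phi(D)\le\pi D$. It satisfies $\Phi(D)/D\to\pi$ as $D\to0$ and $\Phi(D)\to1$ as $D\to\infty$.

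**Definition 3** (Extremal function and taper). *For $D\ge0$ put*
$$r=\Phi(D),\quad\theta=\frac\pi2-2\arctan r,\quad a=\frac{2\theta^2}{\theta+\cos\theta},\quad b=\frac{1-\sin\theta}{\theta+\cos\theta}.$$
*With $F(w)=(1+2iDw)^2e^{iw}$, define the entire function*
$$H(x)=-\frac{a}{2(1+r^2)}\{F(w)+F(-w)\},\qquad w^2=x+\theta^2.$$
*For $\delta\in(0,1/5]$, fix a smooth even probability density $\phi$ supported in $[-\delta,\delta]$, and put $\chi(x)=\int\cos(t\sqrt x)\phi(t)\,dt$.*

The taper $\chi$ is entire, with $\chi(0)=1$ and $|\chi(x)|\le e^{\delta|\operatorname{Im}\sqrt x|}$. It decays faster than every power as $x\to+\infty$.

**Definition 4** (Corrected matching estimator). *Fix $D\ge0$ and $\delta\in(0,1/5]$. Put*
$$\bar n=n-n^{2/3},\qquad\sigma^2=4(1-4\delta)L,\qquad K=\lceil C_1L\rceil,\qquad J(\lambda)=e^{-\delta\lambda}\frac{(\chi H)(\sigma^2\lambda)}{\sigma^2\lambda},$$
*where $C_1$ is the constant chosen in Lemma 7. Define $g$ and $\tilde g$ by*
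$$e^\lambda J(\lambda)=\sum_{m\ge0}g(m)\frac{\lambda^m}{m!},\qquad\tilde g(m)=Eg(\mathrm{Bin}(m,1/2)).$$
*The estimator is given by the following steps, with all random choices made independently by the seed.*

1. *Sample size.* Draw $N\sim\mathrm{Poi}(\bar n)$ and use the first $N$ records. If $N>n$, output zero.

2. *Matching.* Let $j_u(i)$ be the last index $j<i$ with $(X_j,U_j)=(X_i,u)$. Set $V_{j_u(i)}=0$ if there is none. Put
$$T=\sum_{i\le N}U_i\Big\{V_i-\frac12\sum_uV_{j_u(i)}\Big\}.$$

3. *Subsampling the matches.* Consider the dyadic index blocks $I$ of length $2^\ell$, $1\le\ell\le\lceil\log_2n\rceil$, with halves $I^-,I^+$. Let $W_{Iku}$ be the sum of $U_iV_{j_u(i)}$ over $i\in I^+$ with $i\le N$, $X_i=k$ and $j_u(i)\in I^-$. Every match belongs to exactly one such sum. Select each triple $(I,k,u)$ independently with probability
$$\rho_\ell=\Big\lceil\frac{1000\,d}{S_*}\max\big\{1,\sqrt{2^\ell/d}\big\}\Big\rceil^{-1}.$$
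Put $\widehat T=\sum_{i\le N}U_iV_i-\frac12\sum_{\rm selected}W_{Iku}/\rho_\ell$.

4. *Bias correction.* For each $i\le N$, list the other used records of category $X_i$ in order. Let $n_*$ be the length of this list and $n_u$ the number in arm $u$. Let $v_*$ be the value of $V$ on its first record and $v_u$ the value on its first record in arm $u$, with missing values set to zero. Let $e_u$ indicate that this first record in arm $u$ comes after $i$ and is among the first $K$ of the list. Put
$$\psi_i=\frac12\sum_uv_ue_u+\mathbf 1\{n_*\le K\}\Big[v_*\{\tilde g(n_*)-g(n_*)\}-\frac12\sum_uv_ug(n_u)\Big],$$
and $G_k=\sum_{i\le N:X_i=k}U_i\psi_i$.

5. *Output.* Choose a uniformly random set $\mathcal T$ of $h=\min\{d,\lfloor S/(4K+10)\rfloor\}$ categories. Output
$$\frac1{\bar n}\Big(\widehat T-\frac dh\sum_{k\in\mathcal T}G_k\Big),$$
clipped to $[-1,1]$.

Lemma 6 implements these steps in $S$ bits, outside an overflow event of probability at most $1/n$.

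## 4 Main results

**Theorem 1** (Sharp rate in memory and overlap). *Fix $\epsilon_0\in(0,1/2)$. Let $n,d\ge1$, $\epsilon\in[\epsilon_0,1/2]$ and $100\log(en)\le S\le\infty$.*

- ***(Matched rate.)*** *There are $c,C>0$, depending only on $\epsilon_0$, such that $c\,\mathsf r\le\mathsf R^S_{n,d,\epsilon}\le C\,\mathsf r$, with $\mathsf r$ as in (2).*
- ***(Parametric regime.)*** *Along sequences with $n\eta^2\to\infty$, the risk is $O(1/n)$ if and only if $d=O(S)$ and $\eta d=O(\sqrt n\log(e+d\eta^2))$.*
- ***(Consistency frontier.)*** *For fixed $\epsilon<1/2$ and $n\to\infty$, the risk tends to zero if and only if $d=o(n\log(e+S_*))$.*

In particular, with memory of order $\log n$, the frontier $d=o(n\log n)$ recedes to $d=o(n\log\log n)$.

**Theorem 2** (Exact risk near randomization). *Consider sequences with $n\to\infty$, $\eta\to0$ and $100\log(en)\le S\le\infty$. Put*
$$\mathsf b=\eta\,\Phi\Big(\frac d{4nL}\Big),$$
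*and suppose that $1/n+d/(nS)=o(\mathsf b^2)$. Then*
$$\mathsf R^S_{n,d,\epsilon}=(1+o(1))\,\mathsf b^2.$$
*If also $d=o(nL)$, the risk is asymptotic to $\{\pi\eta d/(4nL)\}^2$.*

For example, take $d\sim\kappa n\log n$, $\eta=n^{-\gamma}$ and $S=n^s$, with $\kappa>0$ and $0<2\gamma<s\le1$. Then
$$\eta^{-2}\,\mathsf R^S_{n,d,\epsilon}\longrightarrow\Phi\Big(\frac{\kappa}{4(s-2\gamma)}\Big)^2.$$

The lower bound mixes two kinds of category. In one, the outcome is constant and treatment is slightly tilted. In the other, treatment is randomized and has a real effect. The prior makes their contributions cancel in any single record, and nearly hides them in categories observed more than once.

## 5 Discussion and extensions

The envelope (1) can be loose by a power of $n$. At $\eta=n^{-1/4}$ and $d\asymp n^{3/4}$, it has order $n^{-1/2}/\log^2n$, while the unrestricted risk has order $1/n$. Reaching $1/n$ takes order $d$ bits.

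Better overlap can increase the memory needed for optimal estimation. Let $d\asymp n^\kappa$ and $\eta=n^{-\gamma}$, with $0<\kappa<1$ and $0<\gamma<1/2$. Substitution in (2) shows that the unrestricted order of risk is attained exactly when
$$S\gtrsim\min\Big\{d,\frac{n\log^2n}{d\eta^2}\Big\}.$$
This requirement is nondecreasing in $\gamma$ and equals $d$ for $\gamma$ near $1/2$. At $\gamma=1/2$ it drops to $O(\log n)$, because the centered estimator becomes rate optimal.

Effect homogeneity does not remove the memory term. With a uniform covariate and a constant effect, Zeng et al. [2024] obtain risk $O(1/n)$ for $d\le n$. The hard laws in Lemma 5 have both properties.

The free seed and clock are inessential. For $d\le n^2$, Hoeffding's inequality and a union bound over all samples give a list of polynomially many seeds that reproduces the first two moments of the output to within $1/n$ [Newman, 1991]. An index into the list and a clock take $O(\log n)$ bits. For larger $d$ the centered estimator suffices.

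**Limitations and future work.** The results concern one pass, iid order and a known overlap level bounded away from zero. We measure memory and make no claim about running time. Theorem 2 does not give the constant for fixed $\eta>0$, or when $1/n+d/(nS)$ contributes at first order.

# Appendices

## A Proofs and auxiliary lemmas

We use three standard facts. Let $\omega$ be a Poisson process on a bounded time interval with finitely many marks and time-homogeneous intensity measure $\mu$. Write $\nabla_yf=f(\omega+y)-f(\omega)$ for the effect of adding a point $y$. Let $\mathcal F_y$ be generated by the points earlier than $y$.

- **(P1)** For bounded $f$, $E\sum_{y\in\omega}f(y,\omega-y)=\int Ef(y,\omega)\,\mu(dy)$.
- **(P2)** For square-integrable $f_1,f_2$,
$$\operatorname{Cov}(f_1,f_2)=E\int E[\nabla_yf_1\mid\mathcal F_y]\,E[\nabla_yf_2\mid\mathcal F_y]\,\mu(dy).$$
In particular, $\operatorname{Var}f_1\le\int E(\nabla_yf_1)^2\mu(dy)$.
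- **(P3)** If $\mu$ depends affinely on a parameter, with slope $\dot\mu$, and $f$ is bounded, then the derivative of $Ef$ is $\int E\nabla_yf\,\dot\mu(dy)$.

Facts (P1) and (P3) are the Mecke and perturbation formulas [Last and Penrose, 2017, Chapters 4 and 19]. Fact (P2) is the covariance identity of Last and Penrose [2011].

The first lemma solves the extremal problem behind $\Phi$. Call an entire function $G$ *admissible* if $G(0)=0$ and $|G(x)|\le C_G(1+|x|)e^{|\operatorname{Im}\sqrt x|}$ on $\mathbb C$.

**Lemma 1** (Extremal function and dual weights).

*(i) For $D\ge0$, $H$ is admissible, $H'(0)=1$, and $|H(x)|\le a+bx$ for $x\ge0$. Moreover $aD+b=r$.*

*(ii) For $D>0$, there are $x_j>0$ and $c_j\in\mathbb R$, $j\ge1$, such that*
$$\sum_j|c_j|=\frac Dr,\qquad\sum_j|c_j|x_j=\frac1r,\qquad\sum_jc_jG(x_j)=G'(0)$$
*for every admissible $G$.*

*Proof.* (i) The definitions give
$$r=2D\theta,\qquad\cos\theta=\frac{2r}{1+r^2},\qquad\sin\theta=\frac{1-r^2}{1+r^2}.$$
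Hence $1-\sin\theta=r\cos\theta$, $b/a=4D^2/(1+r^2)$ and $aD+b=r$.

For real $w$, we have $F(w)=(1+4D^2w^2)e^{i\varphi(w)}$, where $\varphi(w)=w+2\arctan(2Dw)$. Thus
$$H(x)=-(a+bx)\cos\varphi\big(\sqrt{x+\theta^2}\big),\qquad x\ge0.\tag{4}$$
Since $\varphi(\theta)=\pi/2$ and $\varphi'(\theta)=1+\theta^{-1}\cos\theta$, we get $H(0)=0$ and $H'(0)=a\varphi'(\theta)/(2\theta)=1$. Finally, $|w-\sqrt x|\,|w+\sqrt x|=\theta^2$, so $w$ lies within $\theta$ of one square root of $x$. This gives the growth bound.

(ii) Let $Q(x)=\{F(w)-F(-w)\}/(2iw)$, an entire function of $x$. For $\operatorname{Im}w>0$ we have $|F(-w)|>|F(w)|$, so zeros of $Q$ correspond to real $w$. For real $w$,
$$Q(x)=(1+4D^2w^2)\frac{\sin\varphi(w)}w.$$
The zeros are therefore $x_j=w_j^2-\theta^2>0$, where $\varphi(w_j)=j\pi$ and $j\ge1$. We have $Q(0)>0$, $w_j\ge(j-1)\pi$, and
$$(-1)^jQ'(x_j)=\frac{(1+4D^2w_j^2)\varphi'(w_j)}{2w_j^2}\ge2D^2.$$

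Also $wQ(x)=(1-4D^2w^2)\sin w+4Dw\cos w$. Hence $|Q|\ge c|w|e^{|\operatorname{Im}w|}$ on the circles $|w|=(m+\frac12)\pi$ for large integers $m$. On the corresponding circles in $x$, the function $G(x)/\{x^2Q(x)\}$ is $O(|x|^{-3/2})$. Its residues therefore sum to zero, which gives
$$G'(0)=\sum_jc_jG(x_j),\qquad c_j=-\frac{Q(0)}{x_j^2Q'(x_j)}.$$
The sums $\mathfrak m_0=\sum_j|c_j|$ and $\mathfrak m_1=\sum_j|c_j|x_j$ are finite.

Regard $a,b$ as functions of the angle, and apply the last identity to the function $H$ belonging to any angle $\theta'\in(0,\pi/2]$. By (i),
$$1\le a(\theta')\mathfrak m_0+b(\theta')\mathfrak m_1.$$
Equality holds at the interior point $\theta'=\theta$, by (4) and because $c_j$ has sign $(-1)^{j+1}$. Thus $a'(\theta)\mathfrak m_0+b'(\theta)\mathfrak m_1=0$. Differentiation gives
$$(a'(\theta),b'(\theta))=\frac{\theta(1+\sin\theta)+2\cos\theta}{(\theta+\cos\theta)^2}\,(2\theta,-r).$$
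So $\mathfrak m_0=D\mathfrak m_1$, and $1=(aD+b)\mathfrak m_1=r\mathfrak m_1$. ∎

The exponent $\sigma^2/8$ appears in both parts of the next lemma. This is why the upper and lower constants agree. Write $\mathrm p_m(\lambda)=e^{-\lambda}\lambda^m/m!$.

**Lemma 2** (Poisson inversion and smoothing).

*(i) In Definition 4, $|g(m)|\le C\Omega(1-\delta/2)^m$, where $\Omega=e^{(1+4\delta)\sigma^2/8}$.*

*(ii) Let $D>0$, $\tilde c_j=c_j\chi(x_j)$, and let $\sigma\ge1$ be arbitrary. Put*
$$\kappa_m=\sum_j\tilde c_jx_j\Pr\{\mathrm{Poi}(x_j/\sigma^2)\ge m\}.$$
*Then $\kappa_0=1$, and $|\kappa_m|\le Cm^{-5}e^{-(1-3\delta)\sigma^2/8}$ for $m\ge1$.*

*Proof.* (i) We have $g(0)=1$. For complex $\lambda$ and $v=|\operatorname{Im}\sqrt\lambda|$, the identity $\operatorname{Re}\lambda=|\lambda|-2v^2$ gives
$$|e^\lambda J(\lambda)|\le C\exp\{(1-\delta)(|\lambda|-2v^2)+(1+\delta)\sigma v\}\le C\Omega e^{(1-\delta)|\lambda|}.$$
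Here we maximized over $v$ and used $(1+\delta)^2/(1-\delta)\le1+4\delta$. Cauchy's estimate on $|\lambda|=m/(1-\delta)$ yields $|g(m)|\le C\Omega\sqrt m(1-\delta)^m$ for $m\ge1$, which suffices.

(ii) Apply Lemma 1 to $x\chi(x)\cos(t\sqrt x)$. This gives
$$\sum_j\tilde c_jx_j\cos(t\sqrt{x_j})=1\qquad(|t|\le1-\delta),\tag{5}$$
and in particular $\kappa_0=1$.

By Fourier inversion, write $\mathrm p_l(w^2)=\int\cos(tw)\widehat{\mathrm p}_l(t)\,dt$. For real $w,v$,
$$|\mathrm p_l((w+iv)^2)|=e^{2v^2}\mathrm p_l(w^2+v^2).$$
Moreover $\int\mathrm p_l(w^2+v^2)\,dw\le3$, by splitting at $|w|=1$ and using $\int_0^\infty\mathrm p_l=1$. Shifting the Fourier contour by $v=t/4$ gives $|\widehat{\mathrm p}_l(t)|\le e^{-t^2/8}$. By (5),
$$\Big|\sum_j\tilde c_jx_j\mathrm p_l(x_j/\sigma^2)-\mathrm p_l(0)\Big|\le C\int_{|t|>(1-\delta)\sigma}e^{-t^2/8}dt\le Ce^{-(1-2\delta)\sigma^2/8}.$$
Summing over $l<m$ gives $|\kappa_m|\le Cme^{-(1-2\delta)\sigma^2/8}$.

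Markov's inequality and the decay of $\chi$ also give $|\kappa_m|\le C_pm^{-p}$ for every $p$, uniformly in $\sigma\ge1$. Take the geometric mean of the two bounds with weights $1-\delta$ and $\delta$, and choose $p\ge6/\delta$. ∎

We now turn to memory. For Poisson data, a *$B$-bit machine* has at most $2^B$ states and a fixed initial state. It updates its state deterministically at each arrival. Call a square-integrable statistic $\Psi$ *degenerate* if $E\Psi=0$ and $E\Psi(\omega+y)=0$ for $\mu$-almost every $y$.

**Lemma 3** (Covariance under a memory constraint). *Let $\omega_1,\dots,\omega_d$ be independent marked Poisson processes on $[0,1]$, with total rates $\lambda_k$. Let $f$ be a function of the final state of a $B$-bit machine that reads them together. If each $\Psi_k(\omega_k)$ is degenerate and $\sqrt{\lambda_k}\,|\nabla_y\Psi_k|\le\Gamma$, then*
$$\Big|E\Big[f\sum_k\Psi_k\Big]\Big|\le\Gamma\sqrt{2\min\{B,d\}\operatorname{Var}f}.$$

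*Proof.* Fix a point $y$ of category $k$ at time $t$, and let $M_{t-}$ be the state just before $t$. By independent increments, $E[\nabla_yf\mid\mathcal F_y]$ is a function of $M_{t-}$. The variable $Z_y=E[\nabla_y\Psi_k\mid\mathcal F_y]$ depends only on $\omega_k$, has mean zero, and is bounded by $\Gamma/\sqrt{\lambda_k}$. Thus (P2) and Cauchy–Schwarz give
$$\Big|E\Big[f\sum_k\Psi_k\Big]\Big|^2\le\operatorname{Var}f\int E\big(E[Z_y\mid M_{t-}]\big)^2\,\mu(dy).$$
By boundedness and Pinsker's inequality, the integrand is at most
$$\frac{\Gamma^2}{\lambda_k}\min\{1,2I(\omega_k;M_{t-})\},$$
where $I$ denotes mutual information. Independence gives $\sum_kI(\omega_k;M_{t-})\le B\log2$. Integrating over marks and time completes the proof. ∎

Both lower bounds use the following embedding. Fix an $S$-bit estimator with worst-case risk $R$, clipped to $[-1,1]$, where $S\ge\log_2(n+1)$. Run it on the first $n$ arrivals of a Poisson process of records. Let $f$ be its output, and set $f=0$ if there are fewer than $n$ arrivals.

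Given the seed, $f$ is computed by a $2S$-bit machine, whose extra bits count arrivals. Given the intensities, the records are iid from the normalized intensity. If that law always satisfies Assumption 1, then under any prior
$$E(f-\tau)^2\le R+\Pr\{\text{fewer than $n$ arrivals}\}.\tag{6}$$

**Lemma 4** (Approximation lower bound). *Fix $D>0$ and $\delta\in(0,1/5]$. There is $C_2$ such that, whenever $\eta\le\delta/2$ and $S\ge\log_2(n+1)$,*
$$\sqrt{\mathsf R^S_{n,d,\epsilon}}\ge(1-4\delta)\,\eta\,\Phi(D)\min\Big\{1,\frac{(1-3\delta)d}{Dn(4L+C_2)}\Big\}-\frac C{\sqrt n}.$$

*Proof.* We may assume $d\ge2$. Put $r=\Phi(D)$ and
$$\sigma^2=\frac{4L+C_2}{1-3\delta},\qquad\varrho=(1-\delta)r\min\Big\{\frac1D,\frac{n\sigma^2}{d-1}\Big\},\qquad\varsigma=\frac\delta2\min\{D,1\}.$$

**Step 1: the priors.** A category with parameters $(\lambda,\beta,\zeta)$ emits points on $[0,1]$ at rate $\lambda$, with mark law
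$$\mu_{\beta,\zeta}(u,v)=\tfrac14(1+\beta v)(1+\zeta uv),\qquad\beta\in\{-1,0,1\}.$$
Its treatment imbalance is $\alpha=\beta\zeta$. Its effect is $\zeta$ if $\beta=0$, and zero otherwise.

Draw $\beta=0$ with probability $\delta$, and $\beta=\pm1$ with probability $(1-\delta)/2$ each. Set $z_{\pm1}=-\eta$ and $z_0=\eta(1-\delta)/\delta$. Then
$$|z_\beta|\le\tfrac12,\qquad Ez_\beta=E[\beta z_\beta]=0.\tag{7}$$

For $s\in[-1,1]$, generate categories $1,\dots,d-1$ independently. Each draws $\beta$ and, independently, one of the following kinds.

- *Node $j$*, with probability $\varrho|\tilde c_j|$. Here $\lambda=x_j/\sigma^2$, and $\zeta=\pm z_\beta$ with probabilities $(1\pm s\operatorname{sign}\tilde c_j)/2$.
- *Anchor $m\ge1$*, with probability $\varrho\varsigma\sigma^{-2}m^{-4}$. Here $\lambda=m$, and $\zeta$ is $z_\beta$ times a uniform variable on $[-1,1]$.
- *Empty*, with the remaining probability. Here $\lambda=0$.

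By Lemma 1, the node and anchor probabilities sum to at most $\varrho(1+\delta)D/r\le1$. The expected total rate of these categories is at most $(d-1)\varrho\sigma^{-2}(1+\delta)/r\le n$.

Give category $d$ uniform marks and a deterministic rate, chosen so that the overall rate $\Lambda$ has mean $(1+\delta)n$. The law of $\Lambda$ does not depend on $s$, and $|\alpha_k|\le\eta$ always holds.

Since $\sum_j|\tilde c_j|x_j^2<\infty$, we have $\operatorname{Var}\Lambda\le Cn$. By Chebyshev's inequality, the right side of (6) is at most $R'=R+C/n$.

Next, $\tau=\Lambda^{-1}\sum_k\lambda_k\tau_k$ is bounded by one. Replacing $\Lambda$ by its mean therefore changes $E_s\tau$ by at most $C/\sqrt n$. Anchors have mean effect zero, and $\sum_j\tilde c_jx_j=1$. Hence
$$|E_s\tau-s\,t_*|\le\frac C{\sqrt n},\qquad t_*=\frac{(1-\delta)^2}{1+\delta}\,\eta r\min\Big\{1,\frac{d-1}{Dn\sigma^2}\Big\}.\tag{8}$$

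**Step 2: a degenerate representation of the derivative.** Let $\mathbb Q_s$ be the marginal law of one random category's process. It is affine in $s$.

Let $P^m_{\beta,\zeta}$ be the law of $m$ independent points with uniform times and mark law $\mu_{\beta,\zeta}$. Let $\bar s_\zeta$ be the average of the score $uv/(1+\zeta uv)$ over the points of a configuration. The score has mean zero, $|\bar s_\zeta|\le2$, and $\partial_\zeta P^m_{\beta,\zeta}=m\bar s_\zeta P^m_{\beta,\zeta}$.

With $(\beta,\zeta)$ distributed as for an anchor, define the signed measures
$$\mathbb W_m=E_{\beta,\zeta}\big[z_\beta\,\bar s_\zeta\,P^m_{\beta,\zeta}\big],\qquad m\ge1.$$
Integration in $\zeta$ gives $\frac12E_\beta[P^m_{\beta,z_\beta}-P^m_{\beta,-z_\beta}]=m\mathbb W_m$. Also $\mathbb W_1=0$, by (7) and $\partial_\zeta\mu_{\beta,\zeta}=(uv+\beta u)/4$. Using $m\,\mathrm p_m(\lambda)=\lambda\,\mathrm p_{m-1}(\lambda)$ and summing by parts,
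$$\partial_s\mathbb Q_s=\frac\varrho{\sigma^2}\sum_{m\ge1}(\kappa_{m-1}-\kappa_m)\mathbb W_m=\frac\varrho{\sigma^2}\sum_{m\ge1}\kappa_m(\mathbb W_{m+1}-\mathbb W_m).\tag{9}$$
Both series converge in total variation by Lemma 2.

For a category that is anchor $m$, with $|\omega|$ points, put
$$\Psi(\omega)=\frac{m^4\kappa_m}{\varsigma}\,z_\beta\,\bar s_\zeta(\omega)\Big\{\frac{\mathbf 1\{|\omega|=m+1\}}{\mathrm p_{m+1}(m)}-\frac{\mathbf 1\{|\omega|=m\}}{\mathrm p_m(m)}\Big\}.$$
Put $\Psi=0$ for all other categories. Identity (9) says that $\partial_s\mathbb Q_s$ is the prior average of $\Psi$ times the conditional law of the process. The product rule then gives
$$\frac d{ds}E_sf=E_s\Big[f\sum_k\Psi_k\Big].$$

Given the parameters, each $\Psi$ is degenerate. Its mean is zero because the score is centered. Moreover, $E\Psi(\omega+y)$ is a multiple of
$$\frac{\mathrm p_m(m)}{(m+1)\mathrm p_{m+1}(m)}-\frac{\mathrm p_{m-1}(m)}{m\,\mathrm p_m(m)}=\frac1m-\frac1m=0.$$
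Finally, $\mathrm p_m(m)$ and $\mathrm p_{m+1}(m)$ are at least $c/\sqrt m$. Lemma 2 therefore gives
$$\sqrt m\,|\nabla_y\Psi|\le C\eta\,m^5|\kappa_m|\le C\eta\,e^{-L/2-C_2/8},$$
with $C$ independent of $C_2$.

**Step 3: conclusion.** Apply Lemma 3 conditionally on the parameters and the seed, and then average. Since $\eta\sqrt{S_*}\le e^{L/2}$,
$$\Big|\frac d{ds}E_sf\Big|\le Ce^{-C_2/8}\sqrt{R'}\le\delta\sqrt{R'}$$
for sufficiently large $C_2$. Also $|E_sf-E_s\tau|\le\sqrt{R'}$. Comparing $s=1$ with $s=-1$ in (8) yields
$$t_*\le(1+\delta)\sqrt{R'}+C/\sqrt n.$$
Now use $(1-\delta)^2/(1+\delta)^2\ge1-4\delta$. Replacing $d-1$ by $d$ costs at most $C/n$. ∎

The second lower bound uses a longer time interval, on which each category recurs many times.

**Lemma 5** (Memory lower bound). *If $d\le n$ and $\log_2(n+1)\le S<\infty$, then*
$$\mathsf R^S_{n,d,\epsilon}\ge c\min\Big\{\eta^2,\frac d{nS}\Big\}-\frac Cn.$$

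*Proof.* Put $B=2S$, $t_0=\lceil2n/d\rceil$ and $\Delta_0=\min\{\eta,1/4\}$. Let $\xi$ be uniform on $\{\pm1\}^d$, and let $\Delta\in[0,\Delta_0]$.

On $[0,t_0]$, category $k$ emits each mark $(u,v)$ from two independent sources. The *neutral* source has rate $1/8$, and the other has rate $1/8+\xi_k(\Delta u+v/4)/4\ge0$. The estimator does not see the source. Every category has total rate one, and
$$\alpha_k=\Delta\xi_k,\qquad\tau_k=-\frac{\Delta}{4(1-\Delta^2)}.$$
The right side of (6) is again at most $R'=R+C/n$. We argue conditionally on the seed and average over it at the end.

For $m=1,\dots,t_0$, let $Z_{mk}$ be the sum of the $u$-marks of the neutral points of category $k$ in the block $(m-1,m]$. Write $M^{m}$ for the machine state at time $m$.

Let $f_m$ be the martingale difference of $f$ over block $m$, given $\xi$. It is a function of $(\xi,M^{m-1},M^m)$, and $\sum_mEf_m^2\le E(f-\tau)^2$. By (P3) and (P1),
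$$\frac d{d\Delta}Ef=2\sum_mE\Big[f\sum_k\xi_kZ_{mk}\Big]=2\sum_mE\Big[f_m\sum_k\xi_kZ_{mk}\Big].\tag{10}$$

Fix a block. Let $\mathcal J$ be the set of categories whose only point in the block is neutral, and put $\widetilde Z_k=eZ_{mk}\mathbf 1\{k\in\mathcal J\}$. A category has no point with probability $e^{-1}$. Hence $Z_{mk}-\widetilde Z_k$ is degenerate, with increments bounded by $1+e$. Lemma 3, applied given $(\xi,M^{m-1})$, yields
$$\Big|E\Big[f_m\sum_k\xi_k(Z_{mk}-\widetilde Z_k)\Big]\Big|\le C\sqrt B\,\|f_m\|_2.\tag{11}$$

It remains to bound $E[f_m\langle\xi_{\mathcal J},u_{\mathcal J}\rangle]$, where $u_{\mathcal J}$ collects the $u$-marks of the lone neutral points. Let $\mathcal G$ contain all data of the block, including sources, except $u_{\mathcal J}$.

Given $(\xi,\mathcal G,M^{m-1})$, the vector $u_{\mathcal J}$ is uniform. The state $M^m$ is a function of $(\mathcal G,M^{m-1},u_{\mathcal J})$. Consequently
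$$\widehat u=E[u_{\mathcal J}\mid\xi,\mathcal G,M^{m-1},M^m]$$
has a second-moment matrix, given $(\xi,\mathcal G,M^{m-1})$, of the form $\Sigma(\mathcal G,M^{m-1})$. Jensen's inequality gives $0\preceq\Sigma\preceq\mathrm{Id}$. The Pinsker argument of Lemma 3 gives $\operatorname{tr}\Sigma\le2B$.

Given $\mathcal G$, the vector $\xi_{\mathcal J}$ is uniform, because the likelihood of a lone neutral point does not involve $\xi_k$. Let $\mathsf g$ be a standard Gaussian vector. For each fixed starting state, Gaussian linearization and $\cosh t\le e^{t^2/2}$ give
$$E\big[e^{\xi_{\mathcal J}^\top\Sigma\xi_{\mathcal J}/4}\mid\mathcal G\big]\le E_{\mathsf g}\,e^{\mathsf g^\top\Sigma\mathsf g/4}=\det(\mathrm{Id}-\Sigma/2)^{-1/2}\le e^B.$$
There are at most $2^B$ starting states. The maximum of these quadratic forms therefore has expectation at most $4\log(2^Be^B)\le8B$. Hence
$$|E[f_m\langle\xi_{\mathcal J},u_{\mathcal J}\rangle]|=|E[f_m\langle\xi_{\mathcal J},\widehat u\rangle]|\le\sqrt{8B}\,\|f_m\|_2.$$

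Combining this with (10), (11) and Cauchy–Schwarz gives $|dEf/d\Delta|\le C\sqrt{t_0BR'}$. Integration over $[0,\Delta_0]$ gives
$$\Delta_0/4\le2\sqrt{R'}+C\Delta_0\sqrt{t_0BR'}.$$
Since $t_0\le3n/d$ and $\Delta_0\ge\eta/4$, the lemma follows. ∎

The last two lemmas analyze Definition 4. In both, assume
$$\epsilon\ge\epsilon_0,\qquad d\le n^2,\qquad S\ge100\log(en),\qquad n\ge n_0(\epsilon_0,D,\delta).\tag{12}$$
Since $K\le C\log(e+S)$, a sufficiently large $n_0$ ensures that $h\ge1$ and $h\ge cS_*/K$.

**Lemma 6** (Implementation). *Under (12), some $S$-bit estimator agrees with Definition 4 except with probability at most $1/n$.*

*Proof.* Only finite $S$ needs an argument. The statistic $G_k$ is determined by the first $K+2$ used marks of category $k$, or all of them if there are fewer. These take at most $2K+5$ bits. The categories in $\mathcal T$ thus take at most $S/2$ bits.

For each selected $(I,k,u)$ whose block contains the current index, keep a register in $\{0,\pm1\}$, initially zero. During $I^-$, it holds the last value of $V$ seen in category $k$ and arm $u$. During $I^+$, each record of category $k$ is multiplied by the register and contributes to $\widehat T$. The register is cleared after the first such record in arm $u$. The integer accumulator for $2\widehat T$, together with a failure flag, fits in $S/4$ bits under (12).

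To compress the registers, put $\gamma_\ell=\min\{1,2^\ell/d\}$. Define a product distribution $\mathsf q$ on register arrays by giving a level-$\ell$ register the values $0,1,-1$ with probabilities proportional to $1,\gamma_\ell,\gamma_\ell$. The seed and the time determine $\mathsf q$. At most $2^{S/4}$ arrays have $\mathsf q\ge2^{-S/4}$. Store the index of the current array among these, and declare failure if it is absent.

Fix the data and the time. At level $\ell$, at most $\min\{2^\ell,2d\}\le2d\gamma_\ell$ registers would be nonzero if selected. Averaging over the independent selections, the current array satisfies
$$E\,\mathsf q^{-1/2}\le\exp\Big\{\sum_\ell\rho_\ell\big(2d\gamma_\ell+2d\sqrt{3\gamma_\ell}\big)\Big\}\le\exp\Big\{\frac{6S_*}{1000}\sum_\ell\min\Big(\frac{2^\ell}d,\frac d{2^\ell}\Big)^{1/2}\Big\}.$$
The last sum is below $7$. By Markov's inequality, failure at a given time has probability at most $2^{-S/8}e^{0.042S}\le e^{-S/25}\le n^{-4}$. A union bound over time finishes the proof. ∎

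**Lemma 7** (Risk of corrected matching). *There are a constant $C_1$ and a bounded function $\varpi$ on $[0,1-2\epsilon_0]$, both depending only on $(\epsilon_0,D,\delta)$, with $\varpi(\eta)\to0$ as $\eta\to0$, such that under (12)*
$$\sqrt{\mathsf R^S_{n,d,\epsilon}}\le\eta\Big\{b+\frac{(a+\delta+\varpi(\eta))\,d}{4(1-4\delta)\bar nL}\Big\}+C\Big\{\frac1n+\frac d{nS}+\frac{d^2}{n^2}\Big(\eta^2+\frac1{S_*}\Big)L^3e^{-16\delta^2L}\Big\}^{1/2}.$$

*Proof.* Extend the sample to an infinite iid sequence, so that $T$ and $G_k$ are defined for every $N$. Overflow and the event $N>n$ have total probability $O(1/n)$, so they add $O(1/n)$ to the risk.

Give the $N$ records ordered uniform times in $[0,1]$. The categories become independent Poisson processes with rates $\lambda_k=\bar np_k$ and arm rates $\lambda_{ku}=\lambda_k(1+u\alpha_k)/2$.

**Step 1: bias.** By (P1) and (3),
$$ET=\bar n\tau+\sum_k\frac{\lambda_k\alpha_k}2\sum_u\nu_{ku}\int_0^1e^{-\lambda_{ku}t}\,dt.$$
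The variable $\psi_i$ does not involve the mark of record $i$. Thus (P1) gives $EG_k=\lambda_k\alpha_k\int_0^1E\psi(t)\,dt$, where $\psi(t)$ is its value for a record inserted at time $t$.

Suppress the index $k$, and first remove both truncations at $K$. For a Poisson count with mean $\lambda$, the statistics $g$ and $\tilde g$ have means $J(\lambda)$ and $J(\lambda/2)$. Since $g(0)=\tilde g(0)=1$,
$$E[v_ue_u]=\nu_u(e^{-\lambda_ut}-e^{-\lambda_u}),\qquad E[v_ug(n_u)]=\nu_u\{J(\lambda_u)-e^{-\lambda_u}\},$$
$$E[v_*\{\tilde g(n_*)-g(n_*)\}]=\beta\{J(\lambda/2)-J(\lambda)\}.$$

Put $\Theta(\lambda)=\sigma^2\lambda J(\lambda)=e^{-\delta\lambda}(\chi H)(\sigma^2\lambda)$. By (3), the category's contribution to $E(T-\sum_kG_k)-\bar n\tau$ is then
$$\frac\alpha{\sigma^2}\Big[\beta\,\Theta(\lambda)+\sum_u\nu_u\Big\{\frac{\Theta((1+u\alpha)\lambda/2)}{1+u\alpha}-(1+u\alpha)\Theta(\lambda/2)\Big\}\Big].\tag{13}$$
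Lemma 1 gives $|\Theta(\lambda)|\le a+b\sigma^2\lambda$. Both factors of $\Theta$ are continuous and have finite limits at zero and infinity. They are therefore bounded and uniformly continuous in $\log\lambda$, with bounds and moduli independent of $\sigma$. The sum over $u$ in (13) is thus bounded in absolute value by a function $\varpi(\eta)$ with the stated properties.

Now restore the truncations. Let $m$ be the position of the first point in arm $u$, in the process continued beyond time one. Given $m$, its time has mean $m/\lambda$. Truncating $e_u$ therefore changes $EG_k$ by at most $\eta\sum_{m>K}m(1-\epsilon_0)^{m-1}$.

For the other truncation, Lemma 2 shows that $E[|g(n_u)|\mid n_*]$, $|g(n_*)|$ and $|\tilde g(n_*)|$ are at most $C\Omega(1-\epsilon_0\delta/2)^{n_*}$. Since $\lambda\,\mathrm p_m(\lambda)=(m+1)\mathrm p_{m+1}(\lambda)$, the change in $EG_k$ is at most
$$C\eta\,\Omega\sup_{m>K}(m+1)(1-\epsilon_0\delta/2)^m.$$
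We have $\Omega\le e^{L/2}$ and $L\ge1$. A sufficiently large $C_1$ thus makes the two changes total at most $\eta\delta/\sigma^2$. Summing over categories,
$$\Big|E\Big(T-\sum_kG_k\Big)-\bar n\tau\Big|\le\eta\Big\{b\bar n+(a+\delta+\varpi(\eta))\frac d{\sigma^2}\Big\}.\tag{14}$$

**Step 2: fluctuation of the matching sum.** Starting from any time, count the points of category $k$ up to and including the next one in arm $u$. Call this count a *run*. It is stochastically dominated by a geometric variable with success probability $\epsilon_0$, so it has bounded second moment.

Adding a point changes $T$ by at most two plus the length of one run. By (P2), $\operatorname{Var}T\le Cn$.

On $\{N\le n\}$ and given the data, $\widehat T-T$ is centered, with variance at most $\sum W_{Iku}^2/\rho_\ell$. Each $|W_{Iku}|$ is bounded by a run, so $EW_{Iku}^2\le C$.

Moreover, each $W_{Iku}$ sums over matches to a single earlier record, and different triples use disjoint sets of matches. The matches to any one record form a run. Hence $E\sum_{I,k,u}W_{Iku}^2\le Cn$.

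Use the latter bound for levels with $2^\ell\le d$ and the former for the rest. This gives
$$E[(\widehat T-T)^2;N\le n]\le\frac{Cd}{S_*}\Big\{n+\sum_{2^\ell>d}\frac{nd}{2^\ell}\sqrt{\frac{2^\ell}d}\Big\}\le\frac{Cnd}{S_*}.$$

**Step 3: fluctuation of the correction.** The $G_k$ are independent, and $|G_k|\le CK\Omega$. Thus
$$\operatorname{Var}\Big(\frac dh\sum_{k\in\mathcal T}G_k\Big)\le\frac{Cd^2K^2\Omega^2}h\le\frac{Cd^2L^3}{S_*}(e+S_*\eta^2)e^{-16\delta^2L}.$$

Combine these bounds with (14) by the triangle inequality in $L^2$, and divide by $\bar n$. Finally, use $d/(nS_*)\le1/n+d/(nS)$ and the fact that clipping cannot increase the error. ∎

## B Verification note

The proofs have not been machine-checked. Apart from textbook results, their external inputs are (P1)–(P3) and the endpoint bound $\mathsf R^\infty_{n,d,1/2}\ge1/(100n)$ for all $n,d\ge1$ [CausalSmith, 2026, Lemma 4]. They do not use the lower bounds of Zeng et al. [2024] or Lyu and Huang [2026].

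## C Proofs of the main results

Write $\mathsf R=\mathsf R^S_{n,d,\epsilon}$. This risk is nondecreasing in $d$ and in $\eta$.

*Proof of Theorem 1.*

1. **Lower bound.** The endpoint bound gives $\mathsf R\ge1/(100n)$. This lets us absorb the subtracted terms in Lemmas 4 and 5. Apply Lemma 4 with $D=1$ and $\delta=1/5$ to the subclass with imbalance at most $\min\{\eta,1/10\}$. It gives
$$\mathsf R\ge c\min\Big\{\eta^2,\frac{\eta^2d^2}{n^2L^2}\Big\}.\tag{15}$$

   We next show that $\mathsf R\ge c\min\{\eta^2,d/(nS)\}$. For $S\ge d$ this follows from the endpoint bound, and for $S<d\le n$ it follows from Lemma 5. Suppose that $d>\max\{n,S\}$. If $S\eta^2\le1$, Lemma 5 with $n$ categories gives $\mathsf R\ge c\eta^2$. If $S\eta^2>1$, then $L^2\le CS\eta^2$, so
$$\frac d{nS}\le\frac{d^2}{n^2S}\le C\frac{\eta^2d^2}{n^2L^2},$$
and (15) suffices. The three lower bounds together give $\mathsf R\ge c\,\mathsf r$.

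2. **Upper bound.** Bounded $n$ is covered by $\mathsf R\le1$. The centered estimator uses at most $2n+1$ states and gives $\mathsf R\le1/n+\eta^2$. This settles the case $d>nL$.

   If $d\le nL$, then $d\le n\log(e+d)$, so (12) holds for large $n$. Apply Lemma 7 with $D=0$ and $\delta=1/5$, for which $a=\pi$ and $b=0$. Since $L^3e^{-16\delta^2L}\le C/L^2$,
$$\mathsf R\le C\Big\{\frac1n+\frac d{nS}+\frac{\eta^2d^2}{n^2L^2}+\frac{d^2}{n^2L^2S_*}\Big\}.$$
The last term is at most $d/(nS_*)\le1/n+d/(nS)$. Choosing the better of the two estimators gives $\mathsf R\le C\,\mathsf r$.

3. **Consequences.** If $n\eta^2\to\infty$, then $\mathsf r=O(1/n)$ exactly when both $d/(nS)$ and $\eta^2d^2/(nL)^2$ are $O(1/n)$. The first condition says $d=O(S)$, and it implies $L\asymp\log(e+d\eta^2)$. This proves the parametric criterion.

   For fixed $\eta>0$, we have $L\asymp\log(e+S_*)$ and $L\le CS$. Hence $\mathsf r\to0$ exactly when $d/(nL)\to0$. ∎

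*Proof of Theorem 2.* Put $D_n=d/(4nL)$. Since $\Phi(D_n)^2\le\pi D_n$, we have $\mathsf b^2\le\eta^2d/n$. The hypothesis therefore forces $d\eta^2\to\infty$ and $S\eta^2\to\infty$. Thus $L\to\infty$ and $1/S_*=o(\eta^2)$. It suffices to treat subsequences on which $D_n\to D_\infty\in[0,\infty]$.

1. **Lower bound.** Apply Lemma 4 with fixed $D$ and $\delta$, take the limit in $n$, and then let $\delta\downarrow0$. For every $D>0$ this gives
$$\liminf\frac{\sqrt{\mathsf R}}{\mathsf b}\ge\lim\frac{\Phi(D)\min\{1,D_n/D\}}{\Phi(D_n)}.$$
If $0<D_\infty<\infty$, take $D=D_\infty$. If $D_\infty=0$, the right side is $\Phi(D)/(\pi D)$, and we let $D\downarrow0$. If $D_\infty=\infty$, it is $\Phi(D)$, and we let $D\to\infty$. In each case the lower limit is at least one.

2. **Upper bound.** If $D_\infty=\infty$, then $\mathsf b\sim\eta$, and the centered estimator suffices. Otherwise (12) eventually holds with $\epsilon_0=1/4$, and $\mathsf b\asymp\eta D_n$. Apply Lemma 7 with $D=D_\infty$. Its second term is $o(\mathsf b)$, and $\varpi(\eta)\to0$. Therefore
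$$\limsup\frac{\sqrt{\mathsf R}}{\mathsf b}\le\lim\frac{b+(a+\delta)D_n/(1-4\delta)}{\Phi(D_n)}.$$
Let $\delta\downarrow0$. For $D_\infty>0$, the right side tends to one because $aD_\infty+b=\Phi(D_\infty)$. For $D_\infty=0$, it tends to one because $a=\pi$, $b=0$ and $\Phi(D_n)\sim\pi D_n$. ∎
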